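# A short proof of the Altshuler–Shklovskii formula for Gaussian random band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of Silvestrov's formula for the smoothed two-point correlation function of random band matrices. It covers real symmetric and complex Hermitian Gaussian matrices with a smooth, rapidly decaying profile, in any dimension $d$, for bulk energies and samples longer than the diffusion length. If each site has $b$ neighbours, the smoothing scale may be as small as $b^{-2/d+\varepsilon}$. For $d=1$ this is the predicted range up to $b^\varepsilon$, and the relative error is at most the predicted $1/(b|E_1-E_2|^{1/2})$ times an arbitrarily small power of $b$. The coefficient of this correction is not determined. No graphs are summed.

## 1. Introduction

Altshuler and Shklovskii [1] predicted that level correlations in a diffusive sample decay as $|E_1-E_2|^{d/2-2}$. Silvestrov [2] obtained this law for band matrices by summing spherical diagrams and continuing the sum beyond its domain of convergence. For $d=1$ he argued that it holds whenever $|\operatorname{Im}E|\gg b^{-2}$. We prove this result, Eq. (40) of [2].

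Let $b=W^d$. The sites form the torus $(\mathbb Z/WL\mathbb Z)^d$, so there are $N=bL^d$ of them. Fix an even Schwartz probability density $f$ on $\mathbb R^d$ with identity covariance. Functions on $\mathbb R^d$ are periodized to $\mathbb T=(\mathbb R/L\mathbb Z)^d$ without change of notation. The matrix $H=H^*$ is centred Gaussian with

$$\overline{H_{ij}H_{kl}}=F_{ij}(\delta_{jk}\delta_{il}+\Theta\,\delta_{jl}\delta_{ik}),\qquad F_{ij}=\frac1b\, f\Big(\frac{i-j}{W}\Big).$$

The bar denotes the average. The case $\Theta=0$ is complex Hermitian and $\Theta=1$ is real symmetric. The interaction strength $V$ of [2] is scaled to $1$.

Put $G(E)=(E-H)^{-1}$, and define $m=m(E)$ by $E=m+1/m$, $|m|<1$. Covariances are bilinear: $\operatorname{Cov}(A,B)=\overline{AB}-\overline A\,\overline B$.

**Theorem.** *Fix $d$, $f$ and $\kappa,\varepsilon,\delta>0$. Let $b$ be large, and suppose that*

$$b^{-2/d+\varepsilon}\le\eta\le1,\quad L\ge\eta^{-1/2},\quad |\operatorname{Re}E_{1,2}|\le2-\kappa,\quad \kappa\eta\le|\operatorname{Im}E_{1,2}|\le1/\kappa .$$

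*With $m_a=m(E_a)$ and $q=m_1m_2$,*

$$\operatorname{Cov}\big(\operatorname{Tr}G(E_1),\operatorname{Tr}G(E_2)\big)=\frac{(1+\Theta)N}{b\,(m_1-m_1^{-1})(m_2-m_2^{-1})}\sum_{p\ge1}p\,f^{*p}(0)\,q^p+\mathcal E, \tag{1}$$

*where, with $C$ depending only on the fixed data,*

$$|\mathcal E|\le CNb^{-2+\delta}\eta^{-\max(2,\,1+d/4)} . \tag{2}$$

*For $d=1$ one has moreover*

$$|\mathcal E|\le CNb^{-2+\delta}|1-q|^{-2}. \tag{3}$$

For Gaussian $f$ and $L\to\infty$ we have $f^{*p}(0)=(2\pi p)^{-d/2}$, and (1) is Silvestrov's formula. For energies in opposite half-planes $|1-q|\asymp|E_1-E_2|$. So (3) has, up to $b^\delta$, the size of the correction in his Eq. (47).

Khorunzhy and Kirsch [3] proved a formula of this type for energies far from the real axis. The mesoscopic proof known to us is due to Erdős and Knowles [4]. It takes two papers and uses a Chebyshev expansion, resummation of ladders, and estimates of all skeleton graphs. It allows more general entries and test functions than ours. It requires $\eta\gg b^{-1/3}$ for entries of fixed modulus, and the stated range for general entries, including Gaussian ones, is $\eta\gg b^{-1/7}$.

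We use instead the characteristic flow, which goes back to Pastur and was applied to local laws by von Soosten and Warzel [5]. Its form for band matrices, the loop equations, and the use of Ward's identity to remove the unstable mode come from Yau and Yin [6]; see also Erdős and Riabov [7]. Lai and Yang [8] showed, for a two-dimensional complex block model, that the hierarchy closes at two resolvents if one also follows the operator norms of resolvent blocks. Section 3 uses that idea. Linear statistics were treated as martingales along characteristics by Huang and Landon [9].

Our additions are a short way of closing the estimates for all $d$ and both symmetry classes, the deduction of (1), and an extrapolation in time that gives (3). No result of [1–9] is assumed.

Section 2 sets up the flow. Section 3 estimates blocks of the Green function. Section 4 proves the theorem.

## 2. Flow technique

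We call a quantity *negligible* if it is $O(b^{-\nu})$ for every $\nu$. We write $A\prec B$ if, for each $\delta>0$, the bound $|A|\le b^\delta B$ holds for all times and positions outside an event of negligible probability.

We assume $N\le b^C$ until Section 4.2. All random quantities that we average are then deterministically bounded by a power of $b$, so $\prec$ passes to moments.

**Blocks.** Define $\varphi$ by $\hat\varphi(\xi)=(1+|\xi|^2)^{-2d}$. It is a positive probability density which decays exponentially, together with its derivatives up to order $d+1$. Then $f=\varphi*\psi*\varphi$, where $\psi=(1-\Delta)^{4d}f$ is Schwartz and $\int\psi=1$.

For $x\in\mathbb T$ let $R_x$ be the diagonal matrix with entries $\varphi(i/W-x)$, so that $\int R_x\,dx=1$. Write $\|Y\|$ for the operator norm, and put

$$\langle Y\rangle=b^{-1}\operatorname{Tr}Y,\qquad \|Y\|_2^2=\langle YY^*\rangle,\qquad \int_{uv}=\iint du\,dv\;\psi(u-v).$$

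In upper bounds $\psi$ is replaced by $|\psi|$. Thus $F_{ij}=b^{-1}\int_{uv}(R_u)_{ii}(R_v)_{jj}$. Poisson summation gives

$$\langle R_x\rangle=1+O(b^{-1}),\qquad \langle R_xR_y\rangle=(\varphi*\varphi)(x-y)+O(b^{-1}e^{-c|x-y|}). \tag{4}$$

**The flow.** Let $H_t$, $0\le t\le1$, be the matrix Brownian motion with $H_0=0$ and $H_1=H$. Its Itô rules are $dH\,Y\,dH=\mathcal S[Y]dt$, where

$$\mathcal S[Y]=\int_{uv}\big(R_u\langle R_vY\rangle+\Theta b^{-1}R_uY^TR_v\big),$$

and

$$\langle A\,dH\rangle\langle B\,dH\rangle=\frac{dt}{b^2}\int_{uv}\langle R_vAR_u(B+\Theta B^T)\rangle,\qquad
|\langle A\,dH\rangle|^2\le\frac{2\,dt}{b^2}\int_{uv}\|R_v^{1/2}AR_u^{1/2}\|_2^2 . \tag{5}$$

Set $z_t=1/m+tm$ and $G_t=(z_t-H_t)^{-1}$. Then $G_0=m$, $G_1=G(E)$, and

$$dG=G\,dH\,G+G(\mathcal S[G]-m)G\,dt. \tag{6}$$

A superscript on $G$ indicates the energy. We follow three quantities:

$$X_{xy}=R_x^{1/2}GR_y^{1/2},\qquad g_x=\langle R_xG\rangle-m,\qquad \Lambda_{xy}=\langle R_xG^1R_yG^2\rangle .$$

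A *loop* of length $n\ge2$ is a trace $\langle X_{x_1x_2}\cdots X_{x_nx_1}\rangle$, with any assignment of energies. We count $g_x$ as a loop of length $1$. By (6), the drift of a loop of length $n$ is a finite sum of integrals $\int_{uv}$ of terms of three kinds:

- **(a)** $g_v$ times a loop of length $n+1$ through $u$;
- **(b)** a product of two loops, through $u$ and $v$ respectively, whose lengths are at least $2$ and sum to $n+2$;
- **(c)** $\Theta b^{-1}$ times a loop of length $n+2$ through $u$ and $v$.

By (5), the covariation of two loops of lengths $n$ and $n'$ consists of terms of a fourth kind:

- **(d)** $b^{-2}$ times a loop of length $n+n'+2$ through $u$ and $v$.

All old vertices are retained in each case. For $\Theta=1$ we have used $G^T=G$.

**The ladder.** Fix $k\ge d+2$ and put

$$\ell=\ell_t=(1-t+\eta)^{-1/2},\qquad w_{xy}=w_t(x-y)=(1+|x-y|/\ell_t)^{-k},\qquad \mu_t=|1-tq| .$$

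We shall often use $w_{xu}w_{uy}\le w_{xy}$, $\int_0^1\ell_s^2ds\le C\log b$, and $\int_0^t\ell_s^{2+\alpha}ds\le C\ell_t^\alpha$ for $\alpha>0$.

In the domain of the theorem, $|\operatorname{Im}m|\ge c$ and $|m|\le1-c\eta$. Hence, for $s\le t$,

$$|\operatorname{Im}z_t|\ge c\ell_t^{-2},\qquad \mu_t\ge c\ell_t^{-2},\qquad t-s\le\mu_s,\qquad \mu_t\le2\mu_s .$$

For energies in the same half-plane $\mu_t\ge c$. For opposite half-planes $|m_1-m_2|\ge c$.

Regard kernels as operators on $\mathbb T$, and functions as convolution operators. The term (b) in the drift of $\Lambda$ is $\Lambda\psi\Lambda$. Accordingly, define

$$\Pi_t=\frac{q\,\varphi*\varphi}{1-tqf},\qquad K_t=\psi\Pi_t=\sum_{p\ge1}q^pt^{p-1}f^{*p},\qquad D=\Lambda-\Pi .$$

Then $\partial_t\Pi=\Pi\psi\Pi$.

Since $|\hat f|\le1-c\min(1,|\xi|^2)$ and $|1-\hat f|\le C\min(1,|\xi|^2)$, we have

$$|1-tq\hat f(\xi)|\ge c\big(\mu_t+\min(1,|\xi|^2)\big). \tag{7}$$

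As $f$ is even, it follows that $|\partial^\alpha\hat K_t|\le C(\mu_t^{1/2}+|\xi|)^{-2-|\alpha|}(1+|\xi|)^{-\nu}$ for all $\alpha,\nu$. A smooth dyadic partition in $\xi$ and integration by parts give

$$|\nabla^jK_t(x)|\le C_\nu\sum_r r^{2-d-j}(1+|x|/r)^{-\nu},\qquad j=0,1, \tag{8}$$

where $r$ runs over $1,2,4,\dots$ up to $2\mu_t^{-1/2}$. Periodization preserves this bound because $r\le C\ell\le CL$. In particular, for every $\nu$,

$$|K_t|+|\Pi_t|\le C\mu_t^{-1/2}w^\nu\le C\ell w^\nu,\qquad \int(|K_t|+|\Pi_t|)\,w^{-\nu}\le \frac C{\mu_t}\le C\ell^2 . \tag{9}$$

**Martingales.** Let $M$ be a continuous scalar or $N\times N$ martingale with $M_0=0$. Suppose that $dM\,dM^*$ and $dM^*dM$ are at most $v_s\,ds$, with $v_s$ a deterministic number. Then, outside an event of negligible probability,

$$\sup_{s\le t}\|M_s\|\le\log b\,\Big(\int_0^tv_s\,ds\Big)^{1/2}. \tag{10}$$

This is a form of the matrix Freedman inequality [10]. To prove it, let $\tilde M$ be the Hermitian matrix with off-diagonal blocks $M$ and $M^*$. For Hermitian $A,B$, the second derivative of $\operatorname{Tr}e^A$ in the direction $B$ is at most $\operatorname{Tr}e^AB^2$. So $\operatorname{Tr}\exp(\alpha\tilde M_s-\frac12\alpha^2\int_0^sv)$ is a supermartingale. The maximal inequality, optimized in $\alpha$, bounds the failure probability by $2Ne^{-(\log b)^2/2}$.

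## 3. Blocks of the Green function

**Proposition.** *Under the hypotheses of the theorem, with $N\le b^C$, and for every fixed $k\ge d+2$,*

$$\|X_{xy}\|\prec\ell\,w_{xy},\qquad \|X_{xy}\|_2^2\prec\ell,\qquad g_x\prec\ell/b,\qquad D_{xy}\prec\ell^2w_{xy}^2/b . \tag{11}$$

*Proof.* Let $\gamma=b^\delta$, with $\delta$ so small that $\gamma^{12}\ell^d\le b$ at all times. Consider the inequalities

$$\|X_{xy}\|<\gamma\ell,\qquad |g_x|<\gamma^2\ell/b,\qquad |D_{xy}|<\gamma^6\ell^2w_{xy}^2/b, \tag{12}$$

for all $x,y$ and all choices of energies among $E_1,E_2$ and their conjugates. They hold at $t=0$ by (4). Let $\tau$ be the first time one of them fails, and stop all martingales at $\tau$.

We show that at fixed $(t,x,y)$, on the event $t\le\tau$, each inequality improves by a power of $b$, up to negligible probability. Outside an event of negligible probability, the three quantities are Hölder continuous in $(t,x,y)$ with constant $b^C$. The right sides of (12) exceed $b^{-C}$. A union bound over a polynomially fine grid therefore shows that (12) never fails. Together with Step 1, this proves (11).

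*Step 1: consequences of (12).* The quantity $\|X_{xy}\|_2^2$ is $\Lambda_{xy}$ for a pair of conjugate energies. Let $a$ be the maximum of $|\Pi|^{1/2}$ over such pairs. Then

$$\|X_{xy}\|_2\le h(x-y),\qquad h=a+\ell^{1-d/2}w .$$

By (9), $\|a/w^2\|_{L^2}\le C\ell$. Cauchy–Schwarz gives $a*a\le C\ell^2w$ and $a*w\le C\ell^{1+d/2}w$. Also $w*w\le C\ell^dw$. Hence

$$h^2\le C\ell,\qquad h*h\le C\ell^2w,\qquad h*(|\psi|/w)*h\le C\ell^2w . \tag{13}$$

The operator norms also decay:

$$\|X_{xy}\|\le C\gamma^3\ell\,w_{xy},\qquad \|X_{xu}\|\,\|X_{vy}\|\le C\gamma^4\ell^2\,w_{xy}/w_{uv}. \tag{14}$$

If $w_{xy}\ge1/\gamma$, the first bound is immediate from (12). Otherwise (9), with $\nu$ large, gives $b|\Pi|\le C\ell w^2$, and we use $\|X\|^2\le b\|X\|_2^2\le b|\Pi|+b|D|$. For the second bound, apply the first to the factor whose endpoints are farther apart, and (12) to the other.

*Step 2: the operator norm.* By (6), the drift of $X_{xy}$ is

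$$\int_{uv}\big(g_vX_{xu}X_{uy}+\Theta b^{-1}X_{xu}X_{uv}X_{vy}\big).$$

By (12) and (14), its norm is at most $C\gamma^8\ell^{3+d}/b\le C\ell^3$. The martingale part $M$ satisfies

$$dM\,dM^*=R_x^{1/2}G\,\mathcal S[Y]\,G^*R_x^{1/2}\,dt,\qquad Y=GR_yG^*\ge0 .$$

Since $|Y_{ij}|^2\le Y_{ii}Y_{jj}$, Cauchy–Schwarz gives

$$\|\mathcal S[Y]\|\le2\max_i\sum_jF_{ij}Y_{jj}\le C\sup_v\|X_{vy}\|_2^2\le C\ell .$$

Ward's identity $GG^*=-\operatorname{Im}G/\operatorname{Im}z_t$ now yields

$$\|dM\,dM^*\|\le C\ell^3\|X_{xx}\|\,dt\le C\gamma\ell^4dt .$$

The same holds for $dM^*dM$. The variance is only linear in the norm being estimated, so (10) gives the improvement $\|X_{xy}\|\le C\gamma^{1/2}\ell\log b$.

*Step 3: one resolvent.* The drift of $g_x$ is

$$(\Lambda\psi g)_x+\Theta b^{-1}\int_{uv}\langle X_{xu}X_{uv}X_{vx}\rangle,$$

with $\Lambda$ taken at two equal energies. By (12) and (13), the second term is $O(\gamma\ell^3/b)$. By (5), (13) and

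$$\|AB\|_2^2\le\|A\|\,\|B\|\,\|A\|_2\|B\|_2, \tag{15}$$

the quadratic variation has rate $O(\gamma^2\ell^4/b^2)$.

For equal energies $\mu_t\ge c$, so $\int|\Lambda_{xu}|du\le C+C\gamma^6\ell^{2+d}/b$. This has a bounded time integral. Gronwall's inequality and (10) give $\sup_x|g_x|\le C\gamma\ell b^{-1}\log b$.

*Step 4: the equation for two resolvents.* We have

$$dD=(KD+DK)\,dt+d\Xi .$$

The drift of $\Xi_{xy}$ consists of $(D\psi D)_{xy}$ and, up to exchanging $x$ and $y$, the integrals $\int_{uv}$ of

$$g_v\langle X_{xu}X_{uy}X_{yx}\rangle,\qquad \frac\Theta b\langle X_{xu}X_{uv}X_{vy}X_{yx}\rangle,\qquad \frac\Theta b\langle X_{xu}X_{uy}X_{yv}X_{vx}\rangle .$$

First, $|D\psi D|\le C\gamma^{12}\ell^{4+d}w^2/b^2\le C\ell^4w^2/b$. In each trace, take the norm $\|\cdot\|_2$ of $X_{xu}$ and of the factor ending at $y$. By (13), these two factors integrate to at most $C\ell^2w_{xy}$. By (12) and (14), the remaining factors, including the prefactor, contribute at most $C\gamma^5\ell^2w_{xy}/b$. Thus

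$$|\text{drift of }\Xi_{xy}|\le C\gamma^5\ell^4w_{xy}^2/b. \tag{16}$$

By (5), the rate of quadratic variation is at most $Cb^{-2}\int_{uv}\|X_{vy}X_{yx}X_{xu}\|_2^2$, plus the same with $x,y$ exchanged. As in (15), the integrand is at most

$$\|X_{yx}\|^2\,\|X_{vy}\|\,\|X_{xu}\|\,h(v-y)\,h(x-u).$$

So (13) and (14) give

$$|d\Xi_{xy}|^2\le C\big(\gamma^5\ell^3w_{xy}^2/b\big)^2dt . \tag{17}$$

*Step 5: the propagator.* Fix $t$, and for $s\le t$ put

$$U_s=\frac{1-sqf}{1-tqf}=1+(t-s)K_t,\qquad\text{so that}\quad \partial_sU_s=-U_sK_s .$$

By (9), applying $U_s$ multiplies a bound proportional to $w_t^2$ by at most

$$1+C(t-s)/\mu_t\le C\min\big(\ell_t^2/\ell_s^2,\ \mu_s/\mu_t\big). \tag{18}$$

Let $\chi=1$ if $d=1$ and the two energies lie in opposite half-planes, and let $\chi=0$ otherwise. For a kernel $Y$, let $[Y]$ be multiplication by $\int Y_{xy}dy$, and put $Y^\circ=Y-\chi[Y]$. We claim that

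$$|Y|\le w_s^2\quad\Longrightarrow\quad|Y^\circ K_t|\le C\ell_s^2w_t^2\log b . \tag{19}$$

To see this, write $(Y^\circ K_t)_{xy}=\int Y_{xu}\big(K_t(u-y)-\chi K_t(x-y)\big)du$ and distinguish three cases.

- Where $|x-u|>\ell_t$, we have $w_s^2(x-u)\le C(\ell_s/\ell_t)^2w_t^2(x-u)$, and (9) suffices.
- Where $|x-u|\le\ell_t$ and $\chi=1$, the gradient bound in (8) bounds the difference by $C|x-u|\,w_t^2(x-y)\log b$. Also $\int|u|w_s^2(u)du\le C\ell_s^2$.
- Where $|x-u|\le\ell_t$ and $\chi=0$, each of the $O(\log b)$ terms of (8) contributes at most $Cr^{2-d}\min(r,\ell_s)^dw_t^2(x-y)$. This is at most $C\ell_s^2w_t^2(x-y)$, because either $d\ge2$ or $r\le C$.

Now define

$$T_sY=U_s\big(Y+(t-s)Y^\circ K_t\big)=U_sYU_s-\chi(t-s)U_s[Y]K_t .$$

Since $t-s\le\ell_s^{-2}$, (18) and (19) give

$$|Y|\le w_s^2\quad\Longrightarrow\quad|T_sY|\le C(\ell_t/\ell_s)^2w_t^2\log b . \tag{20}$$

The proof applies equally to vector-valued kernels, and hence to the coefficients of a martingale.

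*Step 6: integration.* Note that $T_tD_t=D_t$, $[DK_s]=q(1-sq)^{-1}[D]$ and $[K_sD]=[K_s[D]]$. Differentiating $T_sD_s$ in $s$ therefore gives

$$D_t=T_0D_0+\int_0^tT_s\,d\Xi_s+\chi\int_0^tU_s\Big(\frac{1-tq}{1-sq}[D_s]+(t-s)\big(K_s[D_s]\big)^\circ\Big)K_t\,ds . \tag{21}$$

By (4), (10), (16), (17) and (20), the first two terms are at most $C\gamma^5(\log b)^2\ell_t^2w_t^2/b$.

If $\chi=1$, use the resolvent identity together with $z_s^2-z_s^1=(m_1-m_2)(1-sq)/q$, where the superscripts label the energies. It gives

$$\int D_{xy}\,dy=\frac q{1-sq}\,\frac{g_x^1-g_x^2}{m_1-m_2}=O(\gamma^2\ell_s^3/b).$$

The factor $\mu_s/\mu_t$ in (18) cancels the fraction in (21). So the first part of the last integrand is at most $C\gamma^2\ell_s^3\ell_tw_t^2/b$. For the second part, apply (18) and (19) to $|K_s[D_s]|\le C\gamma^2\ell_s^4w_s^2/b$. Both parts are at most $C\gamma^2\ell_s^2\ell_t^2w_t^2b^{-1}\log b$. Altogether,

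$$|D_t|\le C\gamma^5(\log b)^2\ell_t^2w_t^2/b .$$

All three inequalities in (12) have now been improved. ∎

## 4. Correlation function

As in [2], we work with a logarithm. Let $Z_t=\operatorname{Tr}\log(z_t-H_t)$, so that $\partial_EZ_1=\operatorname{Tr}G(E)$. Itô's formula gives

$$dZ=-\operatorname{Tr}(G\,dH)+\big(m\operatorname{Tr}G-\tfrac12\operatorname{Tr}G\mathcal S[G]\big)dt .$$

The terms linear in $g$ cancel in the drift. Consequently $Z_1-\overline{Z_1}=M(E)+Q(E)$, where

$$M=-\int_0^1\operatorname{Tr}(G\,dH),\qquad Q=-\frac12\int_0^1dt\int du\,(P_u-\overline{P_u}),$$

$$P_u=\int\psi(u-v)\,(b\,g_ug_v+\Theta D_{uv})\,dv .$$

Here both energies in $D$ equal $E$. The functions $M$ and $Q$ are analytic in $E$.

**The martingale gives the main term.** By (5) and (11),

$$\overline{M(E_1)M(E_2)}=(1+\Theta)\int_0^1dt\int_{uv}\overline{\Lambda_{uv}}=\frac Nb\,\Phi(q)+O(Nb^{-2+\delta}), \tag{22}$$

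where

$$\Phi(q)=(1+\Theta)\int_0^1K_t(0)\,dt=(1+\Theta)\sum_{p\ge1}\frac{f^{*p}(0)}p\,q^p .$$

The main term of (1) is $(N/b)\,\partial_{E_1}\partial_{E_2}\Phi(q)$. Since $\kappa$ is arbitrary, we may differentiate (22) by Cauchy's formula on circles of radius $c\eta$. Thus $\overline{M'(E_1)M'(E_2)}$ equals the main term up to $O(Nb^{-2+\delta}\eta^{-2})$.

The Fourier series of $f^{*p}$ gives $f^{*p}(0)\le C(p^{-d/2}+L^{-d})$. Taking conjugate energies, and using $b\eta^{d/2}\ge1$, we obtain

$$\overline{|M'|^2}\prec Nb^{-1}(1+\eta^{d/2-2}). \tag{23}$$

**The drift is small.** By (11), $P_u\prec\ell^2/b$. For functions of independent standard Gaussians, the Hermite expansion gives

$$|\operatorname{Cov}(A,B)|\le\sum_\alpha\|\partial_\alpha A\|_{L^2}\|\partial_\alpha B\|_{L^2}.$$

Every term of $\partial P_u/\partial H_{ij}$ contains an $ij$ or $ji$ entry of $GR_uG$, $GR_vG$, $GR_uGR_vG$ or $GR_vGR_uG$. Since $\varphi(0)>0$, such an entry is bounded by a product of block norms joining $i/W$ to $u$ or $v$. By (11) with $k$ arbitrarily large, and the decay of $\psi$, the derivative is negligible unless $|i/W-u|\le b^\delta\ell$.

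Hence the covariance of $P_u$ with the complex conjugate of $P_{u'}$ is negligible for $|u-u'|>2b^\delta\ell$. The standard deviation of $\int P_u\,du$ is therefore $\prec(L\ell)^{d/2}\ell^2/b$. Integrating in time and using Cauchy's formula again,

$$\overline{|Q'|^2}\prec Nb^{-3}\eta^{-2-d/2}\le Nb^{-2}\eta^{-2}. \tag{24}$$

By (23), (24) and Cauchy–Schwarz, the terms of the covariance that contain $Q'$ are $\prec Nb^{-2}(\eta^{-2}+\eta^{-1-d/4})$. This proves (2).

### 4.1. Size of the corrections for $d=1$

Put $\omega=|1-q|$ and $\sigma=b^{-2\delta}\omega$, with $\delta<\varepsilon/2$. If $\sigma<\eta$, then (3) follows from (2) after renaming $\delta$. So assume $\sigma\ge\eta$.

The idea is that the error is almost a polynomial in $t$ near $t=1$. It can then be extrapolated from earlier times, when the smoothing is at least $c\sigma$.

We work on $1-\omega/2\le t\le1$, where

$$\theta=\frac1{\ell\sqrt\omega}+\frac\ell b\le C .$$

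By (11), every loop of length $n$ is $\prec\ell^{n-1}$. It is negligible if two consecutive vertices are more than $b^{\delta'}\ell$ apart, for any fixed $\delta'>0$. So each integration $\int_{uv}$ in (a)–(d) costs a factor $\prec\ell$.

We claim that loops containing only $G^1$ and $G^2$ satisfy the better bound

$$\text{loop of length }n\ \prec\ \theta\,\ell^{n-1}. \tag{25}$$

For $n=1,2$ this follows from (9) and (11), since $\mu_t\ge c\omega$ for each pair of energies involved. For $n\ge3$ we use induction.

- The value at $t=1-\omega/2$ is $\prec\omega^{-(n-1)/2}\le C\theta\ell^{n-1}$.
- The terms (a) and (c) are $\prec\ell^{n+2}/b$, and the quadratic variation has rate $\prec\ell^{2n+2}/b^2$. After integration in time they contribute $\prec\ell^n/b$.
- The terms (b) with both lengths below $n$ are $\prec\theta\ell^{n+1}$ by induction. They contribute $\prec\theta\ell^{n-1}$.
- The other terms (b) are linear in loops of length $n$, with coefficient at most $C\sup_x\int|\Lambda_{xu}|du\le C/\omega+b^{\delta-1}\ell^3$. This has a bounded integral over our time interval.

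Gronwall's inequality, applied to the supremum over loops of length $n$, proves (25).

Next, use $\operatorname{Tr}G=Nm+b\int g_x\,dx$ and Itô's formula to differentiate $\operatorname{Cov}(\operatorname{Tr}G_t^1,\operatorname{Tr}G_t^2)$ repeatedly in $t$. Each derivative applies one of (a)–(d) to a product of loops. Every new vertex stays connected to an original one through loops and factors $\psi$, so each integration still costs $\ell$. The four operations multiply the bound obtained from (25) by

$$\theta\ell^2,\qquad\theta\ell^2,\qquad\ell^3/b,\qquad\ell^4/(b^2\theta),$$

respectively. Each of these is at most $\theta\ell^2$. For fixed $J$, the $J$-th derivative is thus $\prec N^2(\theta\ell^2)^J$.

Define

$$e(t)=\partial_{m_1}\partial_{m_2}\Big(\operatorname{Cov}\big(Z_t(m_1),Z_t(m_2)\big)-\frac Nb\Phi(tm_1m_2)\Big),$$

so that $|e(1)|\asymp|\mathcal E|$. We have $\partial_mZ_t=(t-m^{-2})\operatorname{Tr}G_t$. Moreover $|\Phi^{(j)}(tq)|\le C\omega^{-j}$ for $j\ge1$ by (7), and $\theta\ell^2\ge c/\omega$. Therefore

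$$e^{(J)}(t)\prec N^2\omega^{-2}(\theta\ell^2)^J.$$

The function $\theta\ell^2$ increases with $t$, and

$$\int_{1-\sigma}^1\theta\ell^2dt\le2\sqrt{\sigma/\omega}+\frac2{b\sqrt\eta}\le4b^{-\delta}.$$

For large $b$ we have $J\sigma\le\omega/2$, and so

$$\sum_{j=0}^J(-1)^j\binom Jj e(1-j\sigma)=\int_{[0,\sigma]^J}e^{(J)}(1-s_1-\dots-s_J)\,ds\ \prec\ N^2\omega^{-2}b^{-J\delta}. \tag{26}$$

Choose $J$ so large that the right side is at most $Nb^{-2}\omega^{-2}$.

The matrix $z_t-H_t$ has the law of $\sqrt t\,(\tilde m+1/\tilde m-H)$, where $\tilde m=\sqrt t\,m$, jointly for the two energies. So $e(t)$ is a bounded multiple of the error $\mathcal E$ at the energies $z_t/\sqrt t$.

For $t=1-j\sigma$ with $1\le j\le J$, these energies satisfy the hypotheses with $\sigma$ in place of $\eta$ and a smaller $\kappa$. Then (2) gives $e(1-j\sigma)\prec Nb^{-2}\sigma^{-2}$. By (26), the same bound holds for $e(1)$. As $\delta$ is arbitrary, this proves (3).

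### 4.2. Arbitrarily large samples

It remains to remove the assumption $N\le b^C$. Let $n_0=\lceil b^{30}\rceil$ and suppose $WL\ge n_0^2$. Pack the lattice with cubes of side $n_0$. Let $\tilde F$ be the profile of independent periodic copies of the model on these cubes, with zero on the leftover sites.

Both $F$ and $\tilde F$ dominate the unperiodized profile restricted to the cubes. Comparing total masses gives $\sum_{ij}|F_{ij}-\tilde F_{ij}|\le CNW/n_0$.

Build $H$ and $\tilde H$ from the same standard Gaussians. The gradient of $\operatorname{Tr}G$ has entries proportional to $F_{ij}^{1/2}(GG)_{ij}$, and $\|GG-\tilde G\tilde G\|_2\le C\eta^{-3}\|H-\tilde H\|_2$. The Gaussian Poincaré inequality $\operatorname{Var}A\le\overline{|\nabla A|^2}$ therefore gives

$$\operatorname{Var}\operatorname{Tr}G+\operatorname{Var}\operatorname{Tr}\tilde G\le CN\eta^{-4},\qquad \operatorname{Var}(\operatorname{Tr}G-\operatorname{Tr}\tilde G)\le CN\eta^{-6}W/n_0 .$$

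So the covariance per site differs by $O(b^{-4})$ from that of the torus of side $n_0$. The main term per site changes negligibly, by (8) and Cauchy's formula, since the sum in (1) is $q\,\partial_qK_1(0)$. The theorem is proved. ∎

### 4.3. The power law

Let $L\ge b^{\varepsilon'}\eta^{-1/2}$ for some $\varepsilon'>0$, so that periodization is again negligible. Let $E_1$ and $E_2$ approach a bulk point $E$ from above and below. Then $(m_1-m_1^{-1})(m_2-m_2^{-1})\to4-E^2$, and

$$q=e^{-\lambda},\qquad\lambda\sim\frac{E_1-E_2}{i\sqrt{4-E^2}}.$$

The sum in (1) becomes $(2\pi)^{-d}\int q\hat f(1-q\hat f)^{-2}d\xi$. Using (7) and $\hat f=1-|\xi|^2/2+O(|\xi|^4)$, we find that the main term is asymptotic to

$$\frac{(1+\Theta)N}{b\,(4-E^2)(2\pi)^{d/2}}\times\begin{cases}\Gamma(2-d/2)\,\lambda^{d/2-2},&d<4,\\ \log(1/\lambda),&d=4.\end{cases}$$

For $d=1$, (3) bounds the ratio of $\mathcal E$ to the main term by $Cb^{\delta}/(b|E_1-E_2|^{1/2})$.

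Finally, take $d=1$, $N\ge b^2$ and real bulk energies, and let $\rho(E)=\pi^{-1}\operatorname{Im}\operatorname{Tr}G(E-i\eta)$. By (11), $\overline{\rho(E)}\sim N\sqrt{4-E^2}/2\pi$. Covariances within one half-plane are $O(N/b)$, by (1), (3) and (7). Hence, throughout the range $b^{-2+\varepsilon}\le\eta\ll|E_1-E_2|\ll1$,

$$\frac{\operatorname{Cov}(\rho(E_1),\rho(E_2))}{\overline{\rho(E_1)}\;\overline{\rho(E_2)}}=-\frac{1+\Theta}2\,\frac{1+o(1)}{Nb\,(4-E^2)^{5/4}\,|E_1-E_2|^{3/2}}.$$

For $\Theta=1$ this is Eq. (45) of [2], including its constant.

## 5. Conclusions

The sum of spherical diagrams is the leading covariance of a single martingale, the martingale part of $\operatorname{Tr}\log(z_t-H_t)$. One stopping-time argument for three quantities controls the rest. For $d=1$ it reaches every smoothing scale above $b^{-2+\varepsilon}$.

We have not treated the other topics of [2]: the spectral edge, spatially resolved correlations, and samples shorter than the diffusion length.

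We have also bounded the first correction without computing its coefficient. The coefficient printed in Eqs. (55)–(56) of [2] appears to result from an omitted term. The summand of Eq. (53) there has the form $e^{2i\phi k}A(|k|)$, and its sum over $k$ is governed by

$$A'(0)=-\frac{(2p-\lambda p^2)\,e^{-\lambda p}}{\sqrt{p_1p_2}},\qquad p=p_1+p_2 .$$

Eq. (55) keeps only the term $2p$. The other term comes from $e^{-\lambda|k|}$ and cancels it at leading order, because

$$\iint A'(0)\,dp_1dp_2=-\pi\int_0^\infty(2p-\lambda p^2)e^{-\lambda p}dp=0 .$$

This suggests that the coefficient of $N/(b^2(E_1-E_2)^2)$ is zero. The observation concerns the formal series only and is not part of our theorem.
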